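# SHARP ERROR BOUNDS FOR CROSS-VALIDATED DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Chow, Geman and Wu proved that the kernel estimator smoothed by leave-one-out likelihood is $L_1$ consistent when the kernel and the univariate target density are bounded and compactly supported. We obtain a finite-sample error bound that assumes nothing about the density. Suppose that the kernel has polynomial tails and that cross-validation runs over all bandwidth matrices in $\mathbb R^d$. Then, with high probability, the squared Hellinger error is at most $C\log n$ times the smallest expected error of any fixed matrix. There is no remainder term, and $C$ does not depend on the density. The factor $\log n$ is sharp, and so is the resulting $L_1$ bound. The estimator is also strongly $L_1$ consistent for every density, and it attains the rate $n^{-2/(d+4)}$ for smooth compactly supported densities if the kernel has a fourth moment.

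*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Likelihood cross-validation, bandwidth matrix, oracle inequality, Hellinger distance.

**1. The choice of a bandwidth.** A kernel estimate of a density is only as good as its bandwidth, and in several dimensions the bandwidth has a shape and an orientation as well as a size. Let $X_1,X_2,\dots$ be independent, with density $f$ on $\mathbb R^d$, and let $K$ be a fixed probability density. Each matrix $A$ with positive determinant gives an estimator

$$f_{A,n}(x)=\frac1n\sum_{j=1}^nK_A(x-X_j),\qquad K_A(x)=\frac{K(A^{-1}x)}{\det A}.\tag{1.1}$$

The best $A$ depends on $f$, so in practice $A$ is computed from the sample.

Two questions can be asked of any rule for doing this. Does the resulting estimate converge to $f$? And, for a given $n$, how much worse is it than the estimate with the best bandwidth? Since hypotheses on $f$ can seldom be checked, the most useful answers hold for all densities. We give such answers for one of the oldest rules.

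**2. Likelihood cross-validation and what is known about it.** Write $f^i_{A,n-1}$ for the estimator (1.1) formed without $X_i$. Habbema, Hermans and van den Broek (1974) and Duin (1976) proposed to maximize

$$L_A=\prod_{i=1}^nf^i_{A,n-1}(X_i).$$

Chow, Geman and Wu (1983) proved strong $L_1$ consistency for $d=1$, when $f$ and $K$ are bounded with compact support and $K$ is unimodal and positive near the origin. Devroye and Györfi (1985, Chapter 6) treat compactly supported densities in several dimensions, with a scalar bandwidth. For such kernels some restriction on $f$ is unavoidable. Schuster and Gregory (1981) found that the exponential density already defeats the method. Broniatowski, Deheuvels and Devroye (1989) showed, under regularity conditions, that strong consistency is equivalent to strong stability of the sample extremes.

The idea of repairing the method with a heavy-tailed kernel is in Hall (1987), the work closest to ours. Hall analyzed Kullback–Leibler loss for univariate densities with prescribed tail behavior, and showed that cross-validation minimizes this loss asymptotically if the kernel is suitably chosen. Marron (1985) and van Es (1991) studied modified criteria confined to a region where $f$ is bounded away from zero. Van der Laan, Dudoit and Keleş (2004) obtained finite-sample Kullback–Leibler bounds for large validation sets and for candidates bounded away from zero and infinity. None of these results bounds the error of the unmodified rule for arbitrary $f$. Indeed, the Kullback–Leibler loss may be infinite at every bandwidth.

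More is known about other rules. The minimum distance bandwidth of Devroye and Lugosi (1997) comes within a factor 3 of the best $L_1$ error, up to a remainder, for every $f$. Duong and Hazelton (2005) give rates for plug-in and biased cross-validation choices of a full matrix when $f$ is smooth. Our purpose is to determine what likelihood cross-validation itself guarantees. Theorems 1 and 2 do this up to a constant factor.

**3. Why heavy tails should help, and at what price.** This section is informal and is not used in the proofs. Suppose that $K(x)$ decays like a power of $|x|$. Multiplying the bandwidth by $s$ then changes each term of $\log L_A$ by at most a multiple of $1+|\log s|$, however isolated the observation may be.

Let $B$ be a good bandwidth, with Hellinger risk $r(B)$, and let $A$ be a competitor. Measured against the true log likelihood, $A$ should lose at least a multiple of $nr(A)$. The bandwidth $B$ should lose only about $nr(B)$ on the observations that it predicts well. It predicts at most about $nr(B)$ observations badly. These may make its Kullback–Leibler loss enormous, but on each of them $A$ can gain over $B$ only the logarithm of the ratio of the two bandwidths. So $L_A\ge L_B$ should force

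$$r(A)\le C\,(1+\text{logarithmic distance from }A\text{ to }B)\;r(B).$$

Bandwidths that differ from $B$ by more than a power of $n$ ought to be hopeless, which suggests a factor $\log n$. To make this rigorous we must show that the fluctuations of the criterion are small compared with $nr(A)$ for every $f$ and $A$, and we must exclude nearly singular matrices.

**4. Error bounds and consistency.** We use the following notation.

1. $\|\cdot\|_1$ is the $L_1$ norm, and $H(p,q)=\int(\sqrt p-\sqrt q)^2$ is the squared Hellinger distance. For densities,
$$\tfrac14\|p-q\|_1^2\le H(p,q)\le\|p-q\|_1.\tag{4.1}$$
2. $A$ and $B$ range over all $d\times d$ matrices with positive determinant.
3. For a fixed $0<\tau<1$, the set of cross-validated bandwidths is $\Lambda_n=\{A:L_A\ge\tau\sup_BL_B\}$.

There are two conditions on the kernel.

A1. $K(x)=k(|x|)$, where $k$ is nonincreasing and $k(s)\le C(1+s)^{-d-\alpha}$ for some $C$ and some $\alpha>0$.

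A2. $k$ is continuous, and $k(s)\ge c(1+s)^{-d-\alpha}$ for some $c>0$ and the same $\alpha$.

Every Student kernel satisfies both. So does the Gaussian or Epanechnikov kernel after it is mixed with any positive proportion of a Student kernel.

(a) *A sharp bound for all densities.*

**THEOREM 1.** *Assume A1 and A2. There are constants $C$ and $n_0$, depending only on $K$ and $\tau$, with the following property. For every density $f$ and every $n\ge n_0$, the set $\Lambda_n$ is almost surely nonempty, and with probability at least $1-n^{-2}$,*

$$\sup_{A\in\Lambda_n}H(f_{A,n},f)\le C\log n\;\inf_BE\,H(f_{B,n},f).\tag{4.2}$$

*On the same event, by (4.1),*

$$\sup_{A\in\Lambda_n}\|f_{A,n}-f\|_1^2\le4C\log n\;\inf_BE\|f_{B,n}-f\|_1.\tag{4.3}$$

**THEOREM 2.** *Assume A1 and A2. There are $c>0$ and densities $f=f^{(n)}$ such that, with probability tending to one,*

$$\inf_{A\in\Lambda_n}\|f_{A,n}-f\|_1^2\ge c\log n\;\inf_BE\|f_{B,n}-f\|_1 .$$

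*Hence $\log n$ cannot be replaced by $o(\log n)$ in (4.3) or, by (4.1), in (4.2).*

(b) *A fixed density.* Theorem 1 does not by itself give consistency, since the best risk may decrease more slowly than $1/\log n$. Consistency holds nevertheless, although no constraint is placed on the size, shape or orientation of the matrix.

**THEOREM 3.** *Assume A1 and one of the following:*

(i) *A2 holds, and $f$ is any density;*

(ii) *$f$ has compact support and $\int f\log f<\infty$.*

*Then $\sup_{A\in\Lambda_n}\|f_{A,n}-f\|_1\to0$ a.s.*

For smooth densities the logarithm in (4.2) disappears. We write $\nabla^2$ for the Laplacian.

**THEOREM 4.** *Assume A1 and A2 with $\alpha>4$. Let $f$ be twice continuously differentiable, with compact support and $\int_{f>0}(\nabla^2f)^2/f<\infty$. Then almost surely, uniformly over $A\in\Lambda_n$, all singular values of $A$ are of exact order $n^{-1/(d+4)}$, and*

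$$H(f_{A,n},f)=O(n^{-4/(d+4)}),\qquad\|f_{A,n}-f\|_1=O(n^{-2/(d+4)}).$$

REMARKS.

1. The proof of Theorem 1 uses only the inequality $L_A\ge\tau L_B$. The theorem therefore holds for any fixed subfamily of matrices, such as the scalar or diagonal ones, when both $\Lambda_n$ and the infimum refer to that subfamily.

2. For $d=1$ the proof of Theorem 3(ii) does not use symmetry. It needs only the upper bound in A1, with $K$ unimodal about $0$ and positive near $0$. It thus includes the convergence statement in Theorem 1 of Chow, Geman and Wu (1983).

3. A change of kernel is necessary for Theorem 1. With a compactly supported kernel the bound fails for the exponential density, by the result of Schuster and Gregory (1981).

4. When a supremum is not measurable, our statements mean that the event in question contains a measurable event of the stated probability.

**5. Proofs.** Unless we say otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $K$ and $\tau$. We take $n\ge n_0$ and put $m=n-1$. A family of events is *overwhelming* if, for each $q$, their complements have probability at most $C_qn^{-q}$, uniformly in $f$ and $A$. This property survives intersection over $n^C$ matrices.

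Let $\mu$ be the law of $X_1$. Partition $\mathbb R^d$ into a grid of cubes $Q$, so small that $K(x-y)\ge c$ whenever $x$ and $y$ share a cube. With $\|A\|$ the operator norm, define

$$r_n(A)=E\,H(f_{A,m},f),\qquad W_i^A=\frac{f^i_{A,m}(X_i)}{f(X_i)},\qquad\delta(A)=\log\max(\|A\|,\|A^{-1}\|),$$

$$\varphi(w)=2\log\frac{1+w}2,\qquad\chi(w)=\frac{w-1}{w+1}.$$

Recall that $\sqrt H$ is a metric, and that it does not increase when both arguments are convolved with the same density. Like that of any density, the Fourier transform of $K$ satisfies

$$|\mathcal FK(\xi)|\le\exp\{-c\min(1,|\xi|^2)\}.\tag{5.1}$$

Under A1 and A2,

$$|\log\{K_A(x)/K(x)\}|\le C\{1+\delta(A)\}\quad\text{for all }x.\tag{5.2}$$

Finally, replacing the data by $B^{-1}X_i$ and each $A$ by $B^{-1}A$ preserves $W_i^A$, all ratios of the $L_A$, and all Hellinger and $L_1$ errors. We call this *invariance*.

PROOF OF THEOREM 1. We deduce the theorem from four lemmas and prove these afterwards. All four assume A1.

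**LEMMA 1.1.** *For all $f$ and $A$:*

(i) $H(f*K_A,f)\le r_n(A)$;

(ii) $r_n(A)\ge cn^{-4/(d+4)}$;

(iii) $\sum_Q\min\{\mu(AQ),1/n\}\le Cr_n(A)$.

**LEMMA 1.2.** *Fix $f$ and $A$, and let $r=r_n(A)$. The following events are overwhelming:*

(i) $\sum_i\varphi(W_i^A)\le-nr/16$;

(ii) $-2\sum_i\chi(W_i^A)\le3nr$ *and* $\sum_i\chi(W_i^A)^2\le3nr$;

(iii) $H(f_{A,n},f)\le Cr$.

**LEMMA 1.3.** *The set $\Lambda_n$ is almost surely nonempty. Moreover, there is a constant $u_0>0$ such that, if*

$$u_n(f):=\sum_Q\min\{\mu(Q),1/n\}+\mu\{f>n\}\le u_0,$$

*then with probability at least $1-n^{-3}$,*

$$\log L_A\le Cn\log n-cn\,\delta(A)\quad\text{for all }A.$$

*Under A2 the same statement holds for $\log(L_A/L_I)$.*

**LEMMA 1.4.** *For each $R>0$ there is a nonrandom set $\mathcal N_n$ of at most $n^{C(R)}$ matrices with the following property. To every $A$ with $\delta(A)\le R\log n$ there corresponds $\bar A\in\mathcal N_n$ with $K_A\le e^{1/n}K_{\bar A}$ and $\delta(A^{-1}\bar A)\le1$.*

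Lemma 1.4 gives $\|f_{A,n}-f_{\bar A,n}\|_1\le2/n$. Hence, when the conclusions of Lemma 1.2 hold throughout $\mathcal N_n$,

$$L_A\le eL_{\bar A},\qquad H(f_{A,n},f)\le Cr_n(\bar A).\tag{5.3}$$

Here Lemma 1.1(ii) absorbs a term $4/n$. In the same way, $\|f_{B,n}-f_{B,m}\|_1\le2/n$ gives $r_n(B)\le3E\,H(f_{B,n},f)$. It is therefore enough to prove, for each fixed $B$, that the left side of (4.2) is at most $Cr_n(B)\log n$ with probability at least $1-n^{-2}$. Since $H\le2$, we may assume that $r_n(B)$ is below a small constant $r_0$. By invariance we take $B=I$.

Because $f_{I,m}\le\sup K\le n/4$, we have $\mu\{f>n\}\le4r_n(I)$. With Lemma 1.1(iii), this gives $u_n(f)\le u_0$ if $r_0$ is small enough. Thus there is a constant $R$ such that, with probability at least $1-n^{-2}$, every $A\in\Lambda_n$ has $\delta(A)\le R\log n$, and the conclusions of Lemma 1.2 hold throughout $\mathcal N_n\cup\{I\}$. We work on this event.

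If $w,w'>0$ and $\log(w'/w)\le M$, where $M\ge0$, then

$$\log(w'/w)\le\varphi(w')-2\chi(w)+4(M+2)\chi(w)^2.\tag{5.4}$$

For $w\ge1/3$ this follows from $\log w'\le\varphi(w')$ and $-\log w=-2\operatorname{artanh}\chi(w)\le-2\chi(w)+\chi(w)^2$. For $w<1/3$ it follows from $\varphi\ge-2$ and $\chi(w)<-1/2$.

Let $A\in\Lambda_n$. By (5.2), we may apply (5.4) to $w'=W_i^{\bar A}$ and $w=W_i^I$ with $M=C\{1+\delta(\bar A)\}$. Summing over $i$ gives

$$\log\tau-1\le\log(L_{\bar A}/L_I)\le-nr_n(\bar A)/16+C\{1+\delta(\bar A)\}\,nr_n(I).$$

Now use $nr_n(I)\ge1$ and (5.3), and return to the original coordinates:

$$c\,H(f_{A,n},f)\le r_n(\bar A)\le C\{1+\delta(B^{-1}\bar A)\}\,r_n(B),\qquad\delta(B^{-1}\bar A)\le C\log n.\tag{5.5}$$

This proves the theorem. ∎

In the next two proofs we take $A=I$, by invariance, and write $r=r_n(I)$, $\hat f=f_{I,m}$, $g=f*K$ and $S=\{f>0\}$. For $x\in S$ put

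$$a(x,y)=\frac{K(x-y)}{mf(x)},\qquad W(x)=\frac{\hat f(x)}{f(x)}=\sum_{j\le m}a(x,X_j).$$

For a density $p$, let $T(p)=\int(p-f)^2/(p+f)$, with $0/0=0$. Then $H(p,f)\le T(p)\le2H(p,f)$.

PROOF OF LEMMA 1.1. (Part (ii) is a nonasymptotic Hellinger counterpart of the $L_1$ lower bound of Devroye and Penrod, 1984.) Part (i) is Jensen's inequality. Since $g\le2f+2(\sqrt g-\sqrt f)^2$, it implies

$$\int g\psi^2\le2\int f\psi^2+2r\quad\text{whenever }|\psi|\le1.\tag{5.6}$$

Set $a=\infty$ for $x\notin S$. We first show that

$$\iint\min\{1,a(x,y)\}\,K(x-y)f(y)\,dx\,dy\le C(r+1/n).\tag{5.7}$$

The points $x\notin S$ contribute $\int_{S^c}g\le r$. Next, $\int f\chi(W)^2\le T(\hat f)$, so (5.6) gives $E\int_S(f+g)\chi(W)^2\le8r$. By the Cauchy–Schwarz inequality,

$$E\int_S(\hat f-g)\chi(W)\le ET(\hat f)+\{8r\,T(g)\}^{1/2}\le6r.$$

Let $W'=W-a(\cdot,X_m)$. We have

$$\chi(w+a)-\chi(w)=\frac{2a}{(1+w)(1+w+a)},$$

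so by exchangeability $E\{\chi(W)-\chi(W')\}\le2/m$ at each $x\in S$. Exchangeability also gives $E\{\hat f(x)\chi(W(x))\}=E\{K(x-X_m)\chi(W(x))\}$. Therefore

$$\int_S\int E\{\chi(W'(x)+a(x,y))-\chi(W'(x))\}\,K(x-y)f(y)\,dy\,dx\le6r+2/m.$$

The difference in braces is nonnegative, and it is at least $\min(1,a)/6$ when $W'\le2$. Also $\int_Sg\,P(W'>2)\le9E\int_Sg\chi(W)^2\le72r$. This proves (5.7).

If $\mu(Q)>0$, then $f\le2\mu(Q)/|Q|$ on at least half of $Q$. So $Q\times Q$ contributes at least $c\min\{\mu(Q),1/n\}$ to (5.7). With $r'=r+1/n$, we obtain

$$\sum_Q\min\{\mu(Q),1/n\}\le Cr'.\tag{5.8}$$

Suppose $r'\le1/16$, and let $l=\lfloor1/(4\sqrt{r'})\rfloor$. By (i) and the triangle inequality, the $l$-fold convolution $K^{*l}$ satisfies $H(f*K^{*l},f)\le l^2r$. Hence $\|f*K^{*l}-f\|_1\le1/2$. Fourier inversion, (5.1) and $\mathcal FK\in L_2$ give

$$M:=\sup K^{*l}\le Cl^{-d/2}\le C(r')^{d/4}.$$

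The cubes with $\mu(Q)>2M|Q|$ have total mass at most $2\int(f-f*K^{*l})_+\le1/2$. Summing over the remaining cubes in (5.8) yields

$$r'\ge c\min\{1,\;n^{-1}(r')^{-d/4}\}.$$

Thus $r'\ge cn^{-4/(d+4)}$, which is also true when $r'>1/16$. For $n\ge n_0$ it follows that $r'\le2r$, and (ii) and (iii) are proved. ∎

PROOF OF LEMMA 1.2. Write $W_i=W_i^I$ and $t=(\log n)^2$. For random variables, $\|\cdot\|_p$ denotes the $L_p$ norm.

PARTS (i) AND (ii). These rest on the following estimate.

**LEMMA 1.a.** *Let $\psi\in C^2[0,\infty)$ satisfy $\psi(1)=0$ and $|\psi(w)|+(1+w)|\psi'(w)|+|\psi''(w)|\le1$. Put $Z=\sum_i\psi(W_i)$. Then $\|Z-EZ\|_p\le C_pt^2\sqrt{nr}$ for every $p>2$.*

Grant this for now. Since $nr\ge cn^{d/(d+4)}$, Markov's inequality shows that $|Z-EZ|\le nr/16$ is overwhelming. This remains true if the bound $1$ on $\psi$ and its derivatives is replaced by $Ct$.

Direct calculation gives $-2E\chi(W_1)=ET(\hat f)\le2r$ and $E\chi(W_1)^2\le ET(\hat f)\le2r$. Taking $\psi=\chi$ and $\psi=\chi^2$ proves (ii).

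For (i) we average the estimate with $f$, a familiar device in likelihood theory (see Birgé and Massart, 1993). With $\bar f=(f+\hat f)/2$,

$$\int f\varphi(W)=2\int f\log(\bar f/f)\le-2H(\bar f,f)\le-H(\hat f,f)/8.$$

The last step uses $|\bar f^{1/2}-f^{1/2}|\ge|\hat f^{1/2}-f^{1/2}|/4$. Hence $E\varphi(W_1)\le-r/8$. Take $\psi=\zeta\circ\varphi$, where $\zeta(u)=u$ for $u\le2t$, $\zeta(u)\le u$ everywhere, $\zeta$ is constant beyond $2t+2$, and $|\zeta'|+|\zeta''|\le C$. Then $Z\le-nr/16$ is overwhelming. Moreover $Z=\sum_i\varphi(W_i)$ unless some $W_i$ exceeds $e^t$. As $EW_i\le1$, this exception has probability at most $ne^{-t}$.

PART (iii). Let $T=T(\hat f)$, and let $T_j$ be its value when $X_j$ is replaced by an independent copy $X_j'$. Write $E'$ for expectation over the copies. We use Theorem 5 of Boucheron, Lugosi and Massart (2003): if $\sum_jE'(T-T_j)_+^2\le\beta_1T+\beta_2$, then

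$$P(T>ET+s)\le\exp\{-s^2/(4\beta_1ET+4\beta_2+2\beta_1s)\}.$$

Put $\eta=\chi(W)$ on $S$ and $\eta=1$ elsewhere. The integrand of $T$ is convex in $\hat f$, and its derivative is at most $3|\eta|$ in absolute value. So

$$T-T_j\le\frac3m\int|\eta(x)|\{K(x-X_j)+K(x-X_j')\}\,dx.$$

By Jensen's inequality and (5.6),

$$\sum_jE'(T-T_j)_+^2\le\frac{18}m\int\eta^2(\hat f+g)\le\frac{54}m(T+r).$$

Since $ET\le2r$, we get $P(T>3r)\le e^{-cnr}$. Finally $H(f_{I,n},f)\le2T+4/n$. ∎

PROOF OF LEMMA 1.a. For $x\in S$ define

$$b(x)=\min\Big\{1,\;\Big|\frac{g(x)}{f(x)}-1\Big|+\Big(\frac{\sup K}{mf(x)}\Big)^{1/2}\Big\},\qquad G=\{x\in S:b(x)<1\}.$$

We have $\min(1,|w-1|)\le3|\sqrt w-1|$ and $\int\min(f,C/n)\le C\sum_Q\min\{\mu(Q),1/n\}$. Lemma 1.1 and (5.6) therefore give

$$Eb(X_1)^2\le Cr,\qquad\int_{G^c}g\le Cr.$$

For $x\in G$ we have $g(x)\le2f(x)$ and $a(x,y)\le b(x)^2\le1$. Decompose $Z=\psi'(1)Z_1+Z_2$, where

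$$Z_1=\sum_i1_G(X_i)(W_i-1),\qquad Z_2=\sum_i\Psi(X_i,W_i),\qquad\Psi(x,w)=\psi(w)-\psi'(1)1_G(x)(w-1).$$

*The term $Z_1$.* This equals $\sum_{i\ne j}h(X_i,X_j)$, with $h(x,y)=1_G(x)\{a(x,y)-1/m\}$. The projections of $h$ are given by

$$mEh(x,X_1)=1_G(x)\{g(x)/f(x)-1\},\qquad mEh(X_1,y)=\mu(G^c)-\int_{G^c}K(x-y)\,dx.$$

Both are bounded by $1$ and have variance at most $Cr$ under $\mu$. By Rosenthal's inequality, the linear part of the Hoeffding decomposition of $Z_1$ has $L_p$ norm at most $C_p\sqrt{nr}$.

For the degenerate part we use Giné, Latała and Zinn (2000, Proposition 2.4 and Section 2.5): a symmetric, completely degenerate kernel $h_0$ satisfies

$$\Big\|\sum_{i\ne j}h_0(X_i,X_j)\Big\|_p\le C_p\Big[n\{Eh_0(X_1,X_2)^2\}^{1/2}+\{n\sup_xEh_0(x,X_1)^2\}^{1/2}+\sup|h_0|\Big].$$

In our case $|h|\le1$, and

$$Eh(x,X_1)^2\le2b(x)^2/m+1/m^2,\qquad Eh(X_1,y)^2\le1/m+1/m^2.$$

The degenerate part of $h$ differs from $h$ by at most $3/m$. Applying the inequality to its symmetrization gives the bound $C_p(\sqrt{nr}+1)$. Thus $\|Z_1-EZ_1\|_p\le C_p\sqrt{nr}$.

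*The term $Z_2$.* Put $a_{ij}=a(X_i,X_j)$, $b_i=b(X_i)$, and

$$\Delta_j=Z_2-\sum_{i\ne j}\Psi(X_i,W_i-a_{ij}).$$

The subtracted sum does not involve $X_j$. If $E_j$ denotes conditioning on $X_1,\dots,X_j$, the martingale differences of $Z_2$ are therefore $E_j\Delta_j-E_{j-1}\Delta_j$. Burkholder's (1973) inequality bounds the $L_p$ norm of a centered martingale by $C_p$ times that of its square function. Stein's (1970) inequality states that $\|\{\sum_j(E_j\Delta_j)^2\}^{1/2}\|_p\le C_p\|(\sum_j\Delta_j^2)^{1/2}\|_p$, and likewise with $E_{j-1}$. Together they give a moment bound of Efron–Stein type (compare Boucheron et al., 2005):

$$\|Z_2-EZ_2\|_p\le C_p\Big\|\Big(\sum_j\Delta_j^2\Big)^{1/2}\Big\|_p.\tag{5.9}$$

By Bernstein's inequality, it is overwhelming that

$$|W_i-1|\le Ctb_i\ \text{ whenever }X_i\in G,\qquad\max_j\sum_{i\ne j}\min(1,a_{ij})\le Ct,\qquad\sum_ib_i^2\le Cnr.\tag{5.10}$$

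For the first assertion, condition on $X_i\in G$. Then $W_i$ is a sum of independent terms in $[0,b_i^2]$, with mean within $b_i$ of $1$ and variance at most $2b_i^2$. For the second, condition on $X_j$. The terms are then independent and lie in $[0,1]$, and their sum has mean at most $1$. The third concerns independent terms in $[0,1]$ with total mean at most $Cnr$.

Assume (5.10), and for $i\ne j$ let $c_{ij}=|\Psi(X_i,W_i)-\Psi(X_i,W_i-a_{ij})|$. We claim that

$$c_{ij}\le Ctb_i\min(1,a_{ij}),\qquad\sum_{j\ne i}c_{ij}\le Ct^2b_i.$$

If $X_i\in G$, this follows from $|\partial\Psi/\partial w|\le|w-1|$, $a_{ij}\le b_i^2$ and $\sum_{j\ne i}a_{ij}=W_i\le Ct$. If $X_i\notin G$, then $b_i=1$ and $c_{ij}\le2\min(1,a_{ij})$. At most one $j$ has $a_{ij}>W_i/2$, and all the others have $c_{ij}\le a_{ij}/(1+W_i/2)$. So in this case $\sum_jc_{ij}\le4$, and the claim is proved.

By the Cauchy–Schwarz inequality,

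$$\sum_j\Big(\sum_{i\ne j}c_{ij}\Big)^2\le\sum_j\Big(\sum_{i\ne j}\frac{c_{ij}}{b_i}\Big)\Big(\sum_{i\ne j}b_ic_{ij}\Big)\le Ct^4\sum_ib_i^2.$$

Also $|\Psi(X_j,W_j)|\le Ctb_j$. Hence $\sum_j\Delta_j^2\le Ct^4nr$ on (5.10). Off that event we still have $\sum_j\Delta_j^2\le Cn^5$, because $W_i\le m$ when $X_i\in G$. Substitution in (5.9) completes the proof. ∎

PROOF OF LEMMA 1.3. (General position plays the same role here as in the existence theory for multivariate Student scatter estimates; see Kent and Tyler, 1991.) Fix a Borel set $G$. Consider all choices of distinct indices $i_1,\dots,i_d$ with $X_{i_l}\in G$, and of indices $j_1,\dots,j_d$ outside $\{i_1,\dots,i_d\}$. For each choice, take the distance from $X_{i_1}-X_{j_1}$ to the linear span of the vectors $X_{i_l}-X_{j_l}$, $l\ge2$. Let $\omega$ be the minimum of these distances and $1$. Since $X_{i_1}$ has a density and is independent of the other points involved, $\omega>0$ a.s.

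Let $\nu$ be any unit vector. We claim that fewer than $3d$ indices $i$ with $X_i\in G$ have a partner $j(i)\ne i$ such that $|\nu\cdot(X_i-X_{j(i)})|<\omega/d$. Suppose there were $3d$ of them, and join each to its partner. No subgraph of the resulting graph has more edges than vertices, so every subgraph has a vertex of degree at most two, and the graph can be colored with three colors. Thus we can select $d$ of these indices, none of which is the partner of another. Let $M$ be the matrix whose rows are their differences $X_i-X_{j(i)}$. Each column of $M^{-1}$ has length equal to the reciprocal of the distance from one row to the span of the others, hence at most $1/\omega$. This gives $1=|M^{-1}M\nu|<1$, a contradiction.

Given $A$, let $\sigma$ be its least singular value and $\nu$ a corresponding left singular vector, so that $|A^{-1}x|\ge|\nu\cdot x|/\sigma$. Put $\gamma=\min(1,\alpha)$. By the claim and A1, all but at most $3d$ of the indices with $X_i\in G$ satisfy

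$$f^i_{A,m}(X_i)\le C\omega^{-d-\alpha}\,\frac{\min(1,\sigma)^{d+\alpha}}{\det A}\le C\omega^{-d-\alpha}e^{-\gamma\delta(A)}.\tag{5.11}$$

The second inequality uses $\min(1,\sigma)^d/\det A\le\min(1,1/\|A\|)$. Every index satisfies $f^i_{A,m}(X_i)\le Ce^{d\delta(A)}$. Taking $G=\mathbb R^d$, we see that $\sup_AL_A<\infty$ a.s. once $(n-3d)\gamma\ge3d^2$. So $\Lambda_n$ is nonempty.

Now suppose $u_n(f)\le u_0$. At most $u_0n$ cubes have $\mu(Q)\ge1/n$. Let $G$ be the part of their union on which $f\le n$, so that $\mu(G^c)\le u_0$. The points of $G$ within distance $\eta$ of a given hyperplane have mass at most $Cn^2\eta$. A union bound gives $P(\omega<n^{-2d-6})\le Cn^{-4}$. By Hoeffding's inequality, it is overwhelming that at most $2u_0n$ observations fall outside $G$. At most $u_0n$ observations in $G$ are alone in their cubes, and the other observations in $G$ have $f^i_{I,m}(X_i)\ge c/n$.

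Hence, with probability at least $1-n^{-3}$, the following holds for every $A$. Apart from at most $4u_0n$ indices, (5.11) bounds both

$$\log f^i_{A,m}(X_i)\quad\text{and}\quad\log\{f^i_{A,m}(X_i)/f^i_{I,m}(X_i)\}$$

by $C\log n-\gamma\delta(A)$. At the exceptional indices the first quantity is at most $C_1\{1+\delta(A)\}$, with $C_1$ depending only on $K$. Under A2 the same is true of the second, by (5.2). Choose $u_0$ so that $4u_0(C_1+\gamma)\le\gamma/2$, and sum over $i$. ∎

PROOF OF LEMMA 1.4. Round the entries of $A$ to multiples of $n^{-R-2}$, obtaining $A'$. There are at most $n^{C(R)}$ possible results, and $\|A^{-1}A'-I\|\le dn^{-2}$. With $\varepsilon=1/(2dn)$, both $A^{-1}A'$ and its inverse therefore have norm at most $1+\varepsilon$. Put $\bar A=(1+\varepsilon)A'$. Then $|\bar A^{-1}x|\le|A^{-1}x|$ for all $x$, and $0<\det\bar A\le(1+\varepsilon)^{2d}\det A\le e^{1/n}\det A$. The lemma follows because $k$ is nonincreasing. ∎

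PROOF OF THEOREM 2. We construct a density with a fine ripple, and add remote observations that make it unprofitable to resolve the ripple. Let $\gamma=\min(1,\alpha)$ and

$$h=n^{-1/(4d+1)},\qquad v=h^{\gamma/2},\qquad l=\lceil h^{-3}\rceil,\qquad\varepsilon^2=c_0v\log n.$$

The constant $c_0$ will be chosen last, and the other constants do not depend on it. Let $p$ be the indicator of $\Omega=[0,1]^d$, and put $q(x)=p(x)\{1+\varepsilon\cos(2\pi lx_1)\}$. Let $q_0$ be the density of $e^Y\theta$, where $Y$ is uniform on $[n^4,2n^4]$ and $\theta$ is independent and uniform on the unit sphere. Take

$$f=(1-v)q+vq_0.$$

*Two fixed bandwidths.* Translation by $z$ moves $p$ by at most $C|z|^{\gamma/2}$ in $L_1$, and moves $q$ by at most $C(l|z|)^{\gamma/2}$. Also $\int|z|^{\gamma/2}K<\infty$. Let $g_s=f*K_{sI}$, where $h^4\le s\le h$. Then $\int_{\Omega^c}g_s\le v+2\|p*K_{sI}-p\|_1\le Cv$. Bounding the error on $\Omega$ by the square root of the integrated variance, we get

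$$E\|f_{sI,n}-g_s\|_1\le Cv+C(ns^d)^{-1/2}\le Cv,$$

and the same holds with $m$ in place of $n$. For $s=h^4$ we have $\|g_s-f\|_1\le2v+C(lh^4)^{\gamma/2}\le Cv$. Therefore

$$\inf_AE\|f_{A,n}-f\|_1\le Cv.\tag{5.12}$$

Now put $B=hI$. We have $H(f,p)\le C(\varepsilon^2+v)$ and $H(g_h,f)^{1/2}\le2H(f,p)^{1/2}+H(p*K_B,p)^{1/2}$. Hence $r_n(B)\le C(\varepsilon^2+v)$.

*Observations in $\Omega$.* From here on, all statements hold with probability tending to one, simultaneously for all $A\in\Lambda_n$. Since $u_n(f)\le2v+C/n$, Lemma 1.3 gives $\delta(A)\le R\log n$. The number $N$ of observations outside $\Omega$ lies in $[nv/2,2nv]$.

On $\Omega$ we have $g_h\ge c$ and $f\le2$. By Bernstein's inequality, $W_i^B\ge c$ for all $X_i\in\Omega$. For $w\ge c$ we have $-\log w\le-2\chi(w)+C\chi(w)^2$. Also $\log W_i^A\le1/n+\varphi(W_i^{\bar A})$, and both $\varphi$ and $-2\chi$ are bounded below by $-2$. Lemma 1.2 therefore gives

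$$\sum_{X_i\in\Omega}\log(W_i^A/W_i^B)\le1+4N+Cnr_n(B)\le C_1n(\varepsilon^2+v).\tag{5.13}$$

*Remote observations.* Suppose that the least singular value $\sigma$ of $A$ is at most $h^2$, and let $\nu$ be a corresponding left singular vector. Write a remote observation as $X_i=\rho_i\theta_i$ with $|\theta_i|=1$. The values of $Y$ differ pairwise by at least $n$, so every other observation has norm at most $e^{-n}\rho_i$ or at least $e^n\rho_i$.

Fix $0<\eta<1$, and suppose that $|\nu\cdot\theta_i|\ge\eta$. Then $|A^{-1}(X_i-X_j)|\ge\eta\rho_i/(2\sigma)$ for all $j\ne i$. For the smaller $X_j$ this follows by projecting on $\nu$, and for the larger ones it follows from $\|A\|/\sigma\le n^{2R}$. Since $\det A\ge\sigma^d$, we get

$$f^i_{A,m}(X_i)\le C_\eta\sigma^\alpha\rho_i^{-d-\alpha}.$$

On the other hand, the observations in $\Omega$ ensure that $f^i_{B,m}(X_i)\ge ch^\alpha\rho_i^{-d-\alpha}$. So $\log(W_i^A/W_i^B)\le-\beta\log n+C_\eta$, where $\beta=\alpha/(4d+1)$.

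For the remaining remote observations, (5.2) bounds this logarithm by $C_2\log n$. Slabs form a Vapnik–Chervonenkis class and so obey a uniform law of large numbers. We may therefore fix $\eta$ so small that, for all $\nu$, the proportion of remote observations with $|\nu\cdot\theta_i|<\eta$ is at most $\min\{1/4,\beta/(4C_2)\}$. Then

$$\sum_{X_i\notin\Omega}\log(W_i^A/W_i^B)\le-\tfrac14\beta N\log n\le-\tfrac18\beta nv\log n.$$

Take $c_0=\beta/(16C_1)$ and add (5.13). For large $n$ this gives $L_A<\tau L_B$, which is impossible. Hence $\sigma>h^2$.

*The ripple is lost.* Let $\xi=(2\pi l,0,\dots,0)$. Then $|\mathcal Ff(\xi)|\ge(1-v)\varepsilon/2-v\ge\varepsilon/3$. The empirical characteristic function at $\xi$ equals $\mathcal Ff(\xi)+o_P(\varepsilon)$. Multiplying it by $\mathcal FK(A^\top\xi)$ gives $\mathcal Ff_{A,n}(\xi)$. Since $|A^\top\xi|\ge1/h$, this factor tends to zero uniformly, by the Riemann–Lebesgue lemma. Thus

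$$\|f_{A,n}-f\|_1\ge|\mathcal Ff_{A,n}(\xi)-\mathcal Ff(\xi)|\ge\varepsilon/4.$$

Comparison with (5.12) finishes the proof. ∎

PROOF OF THEOREM 3. For fixed $f$, dominated convergence gives $u_n(f)\to0$, so Lemma 1.3 applies for large $n$.

PART (i). For each $A$ fix a singular value decomposition $A=U\Sigma V^\top$, with $U$ and $V$ rotations. Note that $K_A=K_{U\Sigma}$. Let $D$ range over the diagonal matrices with positive rational diagonal entries, and put

$$A[D]=U\Sigma D,\qquad\Gamma_n(A,D)=n^{-1}E\log(L_{A[D]}/L_A).$$

By (5.2), $|\log(K_{A[D]}/K_A)|$ is bounded by a constant $C_D$ that does not depend on $A$. We need two more lemmas.

**LEMMA 3.1.** *For all $A$, $D$ and $\varepsilon>0$,*

$$P\{|n^{-1}\log(L_{A[D]}/L_A)-\Gamma_n(A,D)|>\varepsilon\}\le2\exp\{-c_D\varepsilon^2n/(\log n)^2\}.$$

**LEMMA 3.2.** *Let $A_n$ be a nonrandom sequence with $\limsup_n\Gamma_n(A_n,D)\le0$ for every $D$. Then $r_n(A_n)\to0$.*

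By the Borel–Cantelli lemma, the following statements hold almost surely. For large $n$, every $A\in\Lambda_n$ satisfies $\delta(A)\le R\log n$ and (5.3). For each $D$, the deviation in Lemma 3.1 tends to zero uniformly over $\mathcal N_n$.

Fix such a realization and any sequence $A_n\in\Lambda_n$. Since $L_{\bar A_n[D]}\le(e/\tau)L_{\bar A_n}$, the numerical sequence $\bar A_n$ satisfies the hypothesis of Lemma 3.2. So $r_n(\bar A_n)\to0$, and (5.3) and (4.1) give the result.

PART (ii). Here $\log f$ is $\mu$-integrable. Fix $h\le1$ and let $g_h=f*K_{hI}$. Only finitely many cubes $hQ$ have positive mass, and $g_h\ge ch^{-d}\mu(hQ)$ on each of them. Hoeffding's inequality gives $\max_i|f^i_{hI,m}(X_i)-g_h(X_i)|\to0$ a.s. Hence $n^{-1}\log L_{hI}\to\int f\log g_h$ a.s., and the limit is finite.

Taking $h=1$ and using Lemma 1.3, we find that almost surely $\delta(A)\le R\log n$ throughout $\Lambda_n$ for large $n$. Now apply Lemma 1.2(i), with $\log w\le\varphi(w)$ and $L_{\bar A}\ge(\tau/e)L_{hI}$. It gives

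$$\limsup_n\sup_{A\in\Lambda_n}r_n(\bar A)\le16\int f\log(f/g_h)\quad\text{a.s.}$$

The lower bound on $g_h$ shows that $\int f/g_h$ is bounded uniformly in $h\le1$. The functions $\log_+(f/g_h)\le\log_+f+\log_+(1/g_h)$ are therefore uniformly $\mu$-integrable. They tend to zero in $\mu$-measure as $h\to0$, because $g_h\to f$ in $L_1$. So the right side above tends to zero, and (5.3) completes the proof. ∎

PROOF OF LEMMA 3.1. By invariance we may take $U\Sigma=I$. The $i$th factor of $L_D/L_I$ is an average of the numbers $(K_D/K)(X_i-X_j)$, $j\ne i$, with weights

$$w_{ij}=K(X_i-X_j)\Big/\sum_{l\ne i}K(X_i-X_l).$$

These numbers are bounded away from zero and infinity. So deleting $X_j$ changes the logarithm of the $i$th factor by at most $C_Dw_{ij}$.

We now use the cone argument of Stone (1977). Cover $\mathbb R^d$ by a fixed number of cones with vertex $X_j$ and angular diameter at most $\pi/3$. If $X_i$ and $X_l$ lie in the same cone and $|X_l-X_j|\le|X_i-X_j|$, then $|X_i-X_l|\le|X_i-X_j|$. Consequently, if $X_i$ is the $q$th nearest point to $X_j$ in its cone, then $w_{ij}\le1/q$. It follows that $\sum_{i\ne j}w_{ij}\le C\log n$.

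Thus changing one observation changes $\log(L_D/L_I)$ by at most $M=C_D\log n$. McDiarmid's (1989) inequality bounds the probability of a deviation $n\varepsilon$ from the mean by $2\exp(-2n\varepsilon^2/M^2)$. ∎

PROOF OF LEMMA 3.2. It suffices to show that every subsequence has a further subsequence along which $r_n(A_n)\to0$, so we pass to subsequences freely. Write $A_n=U_n\Sigma_nV_n^\top$. Assume that $U_n\to U$ and that each diagonal entry of $\Sigma_n$ converges in $[0,\infty]$. After rotating the data, the bandwidth is $\Sigma_n$ and the density is $p_n=f\circ U_n$. This converges in $L_1$ to $p=f\circ U$.

Write $x=(y,z)\in\mathbb R^a\times\mathbb R^b$, where $y$ collects the coordinates whose entries in $\Sigma_n$ tend to zero. Correspondingly $\Sigma_n=\operatorname{diag}(P_n,R_n)$, with $P_n\to0$ and $R_n^{-1}\to\Theta$. Assume also that

$$\lambda_n:=m\det P_n\to\lambda\in[0,\infty].$$

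Empty determinants equal $1$, and integrals over $\mathbb R^0$ are omitted. Put

$$\varepsilon_n(y)=\iint(1+|u|)^{-d-\alpha}\,|p_n(y+P_nu,z')-p(y,z')|\,du\,dz'.$$

Continuity of translation in $L_1$ gives $\int\varepsilon_n(y)\,dy\to0$, so we may assume that $\varepsilon_n(y)\to0$ a.e. Fix $x=(y,z)$ with $\varepsilon_n(y)\to0$ and $0<\int p(y,z')\,dz'<\infty$. Under $p$, almost every $x$ has these properties.

Write $X_j=(Y_j,Z_j)$ and $u_j=P_n^{-1}(Y_j-y)$. The $m$ independent points $(u_j,Z_j)$ have total intensity $\lambda_np_n(y+P_nu,z')$. Define

$$N_n(D)=\sum_{j\le m}K\big(D^{-1}(u_j,R_n^{-1}(Z_j-z))\big),\qquad\gamma_n(x,D)=E\log\frac{N_n(D)}{N_n(I)\det D}.$$

The logarithm is bounded by $C_D$, and

$$\Gamma_n(A_n,D)=\int p_n\gamma_n=\int p\,\gamma_n+o(1).$$

As functions of $(u,z')$, the summands of $N_n(D)$ are bounded by $C_D(1+|u|)^{-d-\alpha}$. They converge pointwise to $F_D(u,z')=K(D^{-1}(u,\Theta(z'-z)))$. Hence

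$$EN_n(D)/\lambda_n\to J_D(x):=\iint F_D(u,z')\,p(y,z')\,du\,dz'\in(0,\infty).$$

*The case $\lambda=0$ is impossible.* By A1 and A2, there is an integer $M$ such that $K_{MI}(w)\ge2K(w)$ for all $|w|\ge M$. The expected number of $j$ with $|u_j|\le M$ tends to zero. So $\liminf\gamma_n(x,MI)\ge\log2$, and Fatou's lemma contradicts the hypothesis.

*The case $0<\lambda<\infty$ is impossible.* Here $a\ge1$. On each set $\{|u|\le M\}$, the points converge in total variation to a Poisson process of intensity $\lambda p(y,z')\,du\,dz'$. The expected contribution to $N_n(D)$ from $\{|u|>M\}$ is small for large $M$ and $n$. Therefore $(N_n(I),N_n(D))$ converges in law to $(N(I),N(D))$, where $N(D)$ is the sum of $F_D$ over the Poisson process.

The variable $N(I)$ has finite mean and positive variance. Fix a bounded set of positive $p(y,\cdot)$-mass, and let $\rho$ be the least $|u|$ among the Poisson points whose $z'$ lies in that set. Then $N(I)$ is at least a positive multiple of $(1+\rho)^{-d-\alpha}$, and $E\rho<\infty$. So $\log N(I)$ is integrable.

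Let $D$ double the first $y$-coordinate and fix the others. Halving that coordinate doubles the intensity of the Poisson process. Thus $N(D)$ has the law of $N'+N''$, where $N'$ and $N''$ are independent copies of $N(I)$. By strict concavity,

$$\gamma_n(x,D)\to E\log\frac{N'+N''}2-E\log N'>0.$$

Bounded convergence again contradicts the hypothesis.

*So $\lambda=\infty$.* Since $\operatorname{Var}N_n(D)\le(\sup K)\,EN_n(D)$, we have $N_n(D)/\lambda_n\to J_D(x)$ in probability. The hypothesis becomes

$$\int p\log\frac{J_D}{J_I\det D}\le0\quad\text{for every }D.\tag{5.14}$$

Suppose that $b\ge1$. If $\Theta$ had a zero diagonal entry, we could let $D$ halve that coordinate and fix the others. Then $J_D=J_I$ and the integral would equal $\log2$. So $\Theta$ is invertible, and $\bar K(w)=\det\Theta\int K(u,\Theta w)\,du$ is a positive density on $\mathbb R^b$. Take $D=\operatorname{diag}(I,\eta I)$ with $\eta\le1$ rational. Then (5.14) reads

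$$\int p\log(g_\eta/g_1)\le0,\qquad g_\eta(y,z)=\int p(y,z')\,\eta^{-b}\bar K\Big(\frac{z-z'}\eta\Big)dz'.$$

Fix $y$, and let $Q'\subset\mathbb R^b$ be a cube of side $\eta$. Allowing constants to depend on $\Theta$, we have $g_\eta(y,\cdot)\ge c\eta^{-b}\int_{Q'}p(y,\cdot)$ on $Q'$. By A1 and A2, $g_1(y,\cdot)$ varies on $Q'$ by at most a constant factor. So $\int_{Q'}p\,g_1/g_\eta\,dz\le C\int_{Q'}g_1\,dz$. Summing over a grid of such cubes and integrating over $y$ gives $\int p\,g_1/g_\eta\le C$, uniformly in $\eta$.

The negative parts of $\log(g_\eta/g_1)$ are thus uniformly integrable under $p$. Since $g_\eta\to p$ in $L_1$ as $\eta\to0$, Fatou's lemma gives $\int p\log(p/g_1)\le0$. This forces $g_1=p$. That is impossible, because $\mathcal Fp\ne0$ near the origin while $|\mathcal F\bar K|<1$ away from the origin.

We conclude that $b=0$. Then $f_{\Sigma_n,m}(x)=N_n(I)/\lambda_n\to J_I(x)=p(x)$ in probability, for almost every $x$ under $p$. By dominated convergence,

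$$r_n(A_n)\le\|p_n-p\|_1+2E\int(p-f_{\Sigma_n,m})_+\to0.\qquad∎$$

PROOF OF THEOREM 4. Constants may now depend on $f$. Let $g_s=f*K_{sI}$ and $\tilde K(z)=\int_{|z|}^\infty u\,k(u)\,du$. Then $\nabla\tilde K(z)=-zK(z)$, and $\int\tilde K^2/K<\infty$ because $\alpha>4$. Integration by parts gives

$$\partial_sg_s(x)=s\int\nabla^2f(x-sz)\,\tilde K(z)\,dz.$$

Since $\nabla^2f=0$ a.e. on $\{f=0\}$, the Cauchy–Schwarz inequality yields

$$\int\frac{(\partial_sg_s)^2}{g_s}\le s^2\int_{f>0}\frac{(\nabla^2f)^2}f\int\frac{\tilde K^2}K.$$

So $\partial_s\sqrt{g_s}$ has $L_2$ norm at most $Cs$, and $H(g_h,f)\le Ch^4$.

Take $h=n^{-1/(d+4)}$ and $B=hI$. Pointwise, $E(\sqrt{f_{B,m}}-\sqrt{g_h})^2\le\min\{C/(nh^d),\,2g_h\}$. We use the first bound within distance $1$ of the support of $f$ and the second elsewhere. This gives

$$r_n(B)\le C\{h^4+1/(nh^d)+h^\alpha\}\le Ch^4.$$

Next we bound $r_n(A)$ from below for arbitrary $A$. Since $f$ is bounded, Lemma 1.1(iii) gives $r_n(A)\ge c\min\{1,1/(n\det A)\}$. Choose $\xi$ of a fixed small length, so that $|\mathcal Ff(\xi)|\ge1/2$, in a direction for which $|A^\top\xi|=\|A\|\,|\xi|$. By Lemma 1.1(i) and (5.1),

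$$2r_n(A)^{1/2}\ge\|f*K_A-f\|_1\ge\tfrac12\{1-|\mathcal FK(A^\top\xi)|\}\ge c\min(1,\|A\|^2).$$

By the Borel–Cantelli lemma, almost surely (5.5) holds for all large $n$ and all $A\in\Lambda_n$. In particular $r_n(\bar A)\to0$ uniformly, so the minima in both lower bounds are attained by their second terms. With $M=\bar A/h$, these bounds and (5.5) give

$$\|M\|^4+1/\det M\le C\{1+\delta(M)\}.$$

Since $\|M^{-1}\|\le\|M\|^{d-1}/\det M$, it follows that $e^{\delta(M)}$ is bounded by a polynomial in $\delta(M)$. Hence $\delta(M)\le C$, and so $\delta(A/h)\le C$. This is the assertion about singular values. Returning to (5.5), we get $H(f_{A,n},f)\le Ch^4$, and (4.1) gives the $L_1$ rate. ∎
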